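# Slow Relaxation of an Inhibitory Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Krapivsky–Redner rate equation, which describes an annealed network of non-leaky inhibitory neurons, can approach its steady state. We allow any coupling strength, any distribution of pulse sizes bounded away from zero and infinity, and any bounded initial density with a sufficiently fast exponential tail. The long-time behavior of this nonlinear equation reduces, with an explicit error, to a random walk on a circle. When all pulses have size $\Delta$, one fixed initial density relaxes no faster than $t^{-1/2}$ for every connectivity and every $\Delta$. It attains this rate exactly when $\Delta$ is badly approximable. For rational $\Delta$ it never relaxes, and the firing rate becomes periodic. For distributed pulse sizes we find the best exponential rate that holds throughout our class of initial densities.

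PACS numbers: 87.18.Sn, 05.40.Fb, 02.50.Ey

## I. INTRODUCTION

The asynchronous state of a spiking network is usually obtained as the stationary solution of a nonlinear equation for the voltage distribution (see, e.g., [1,2]). It is harder to decide whether the network reaches this state, and how quickly. For leaky neurons with finite excitatory pulses, exponential convergence is known at weak coupling [3]. For leaky neurons with diffusive noise, a local stability theory [4] has recently been followed by proofs of global exponential convergence at every strength of inhibition [5,6]. These global results are upper bounds on the distance to the steady state. Our aim is to find the actual decay law, at arbitrary coupling, in the model of Krapivsky and Redner [7].

In this model the voltage of each neuron grows at unit speed. On reaching 1 the neuron fires and returns to 0. Each spike instantly lowers by $\Delta$ the voltages of $K$ neurons, which are drawn afresh for every spike. Krapivsky and Redner computed the steady state of the corresponding rate equation and the decay time $\tau$ of the survival probability of a tagged neuron. In simulations with $K=50$ and $\Delta=1/50$, uniformly distributed voltages settled in about one time unit. They reported that other initial conditions only change the length of the transient.

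We show that the uniform initial condition is exceptional. If it is replaced by the density $2V$ on $[0,1]$, then no choice of $K$ and $\Delta$ gives relaxation faster than $t^{-1/2}$. For rational $\Delta$, including $1/50$, the steady state is never reached. These facts follow from an asymptotic solution of the nonlinear equation which needs neither weak coupling nor closeness to the steady state. To our knowledge, even convergence from general initial data had not been established for any value of $\Delta$.

Several ingredients have precedents. Knight observed that a population of non-leaky neurons remembers its initial phases [8], and Sirovich studied the spectra of solvable linear population equations [9]. Time changes based on the firing rate appear in [10,11]. Comparison arguments for integrated densities are used in [5,6], with quantities different from ours. The free boundary problem that we obtain is a jump analog of the oxygen consumption problem [12]. For random walks on a circle, the rate $t^{-1/2}$ and the role of badly approximable numbers are due to Su [13] and Hensley and Su [14], and the criterion for exponential mixing is due to Schatte (see [15] for a review). Our contribution is the proof that such a walk governs the interacting network.

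In Sec. II we set up the rate equation and state its asymptotic solution, which is derived in Sec. III. Section IV contains the lower bounds and shows that they are sharp. We summarize in Sec. V and collect some elementary estimates in the Appendix.

## II. RATE EQUATIONS AND THE PHASE DISTRIBUTION

As in [7], we let $K$ be any positive number and allow the pulse size to be random. Its distribution is an arbitrary probability measure on an interval $[\Delta_-,\Delta_+]\subset(0,\infty)$, and $\langle\cdot\rangle$ denotes the average over this distribution. The steady firing rate $\alpha$ and the steady rate $r$ of incoming pulses satisfy

$$\alpha=\frac1{1+K\langle\Delta\rangle},\qquad r=K\alpha,\qquad r\langle\Delta\rangle=1-\alpha. \tag{1}$$

The voltage density $P(V,t)$ vanishes for $V>1$. In terms of the normalized firing rate $\nu(t)=P(1,t)/\alpha$, it obeys

$$\left(\frac{\partial}{\partial t}+\frac{\partial}{\partial V}\right)P=\alpha\nu(t)\,\delta(V)+r\nu(t)\,\langle P(V+\Delta,t)-P(V,t)\rangle . \tag{2}$$

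We understand this equation in the integrated form (17) below, which has a unique global solution.

Define

$$\frac1\tau=\max_{s>0}\left[s-r\langle e^{s\Delta}-1\rangle\right]. \tag{3}$$

Let $\theta$ be the maximizer, and let $\lambda>\theta$ be the positive zero of the bracket. For a single pulse size, $\tau=-\Delta/[\alpha+\ln(1-\alpha)]$, which is the single-neuron decay time found in [7].

We call an initial probability density *admissible* if $P_0(V)\le Ce^{\theta V}$ for $V\le1$. This includes the steady state and all bounded densities with bounded support. Only admissible densities are considered below. The constants $C$, and those implied by $O(\cdot)$, may depend on $K$, the pulse distribution and $P_0$.

It is convenient to write the steady state probabilistically. Let $J_t$ be the total size of the pulses delivered up to time $t$ by a Poisson stream of constant rate $r$, and put

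$$T_tf(x)=\mathbb E f(x-J_t),\qquad \mathcal Lf(x)=r\langle f(x-\Delta)-f(x)\rangle .$$

Thus $\mathcal L$ generates $T_t$. Let $w(y)$ be the distribution function of $\sup_{t\ge0}(J_t-t)$, let $m$ be its mean, and set $g(y)=\int_{-\infty}^y w$. Both $w$ and $g$ vanish for $y<0$. The renewal equation and the two-sided Lundberg inequality of ruin theory [16] state that

$$w(y)=\alpha-\mathcal Lg(y),\qquad e^{-\lambda(y+\Delta_+)}\le 1-w(y)\le e^{-\lambda y}\qquad(y\ge0). \tag{4}$$

In particular, $w(y)\ge w(0)=\alpha$ for $y\geq0$, and for all real $y$,

$$0\le1-w(y)\le e^{-\theta y},\qquad g(y)-(y-m)=\int_y^\infty(1-w)\le\theta^{-1}e^{-\theta y}. \tag{5}$$

Differentiating (4) shows that the steady state of [7] is

$$P_*(V)=w(1-V)-w(-V). \tag{6}$$

We measure the distance from it in two ways,

$$R(t)=\left[\int_t^{t+1}(\nu(s)-1)^2ds\right]^{1/2},\qquad D(t)=\int_{-\infty}^1|P(V,t)-P_*(V)|\,dV . \tag{7}$$

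The reason to expect slow relaxation is simple. A reset changes the voltage by exactly 1, so it does not change the *phase* $V \bmod 1$. The phase is uniformly distributed in the steady state, and only the pulses can spread it. If they arrived at the constant rate $r$, the phase density would be

$$\Phi(V,t)=\mathbb E\sum_{j\in\mathbb Z}P_0(V-t+J_t+j). \tag{8}$$

Its $k$th Fourier coefficient has modulus $|a_k|e^{-\gamma_kt}$, where

$$a_k=\int P_0(V)\,e^{2\pi ikV}dV,\qquad \gamma_k=r\langle1-\cos2\pi k\Delta\rangle . \tag{9}$$

A mode is long-lived whenever $k\Delta$ is nearly an integer. To quantify this we introduce

$$A(t)^2=\int_0^1(\Phi-1)^2dV=\sum_{k\ne0}|a_k|^2e^{-2\gamma_kt},\qquad \sigma(t)^2=\sum_{k}\gamma_k|a_k|^2e^{-2\gamma_kt}, \tag{10}$$

$$\varepsilon(t)=e^{-t/\tau}+\int_0^te^{-(t-s)/\tau}\sigma(s)\,ds . \tag{11}$$

This argument ignores the feedback, and the phase alone does not tell us which neurons are at threshold. Our main result is that $\Phi$ nevertheless determines both the firing rate and the voltage distribution at long times.

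*For every $K>0$, every pulse distribution as above, every admissible $P_0$, and all $t\ge0$,*

$$\left[\int_t^{t+1}\big(\nu(s)-\Phi(1,s)\big)^2ds\right]^{1/2}\le C\varepsilon(t), \tag{12}$$

$$\int_{-\infty}^1\left|P(V,t)-\Phi(V,t)\,P_*\!\left(1-\int_V^1\Phi(V',t)\,dV'\right)\right|dV\le C\varepsilon(t). \tag{13}$$

*The distances from the steady state satisfy*

$$|R(t)-A(t)|\le C\varepsilon(t), \tag{14}$$

$$C^{-1}\sup_{k\ne0}|a_k|e^{-\gamma_kt}\le D(t)\le C\,[A(t)+\varepsilon(t)]. \tag{15}$$

The error has two important properties (see Appendix):

$$\varepsilon=o(t^{-1/2})\ \text{ always},\qquad \varepsilon=o(A)\ \text{ if }\ \inf\{\gamma_k:\ k\ne0,\ a_k\ne0\}=0 . \tag{16}$$

In the second case, (14) gives the exact asymptotics $R(t)\sim A(t)$, including the prefactor. The Appendix also shows that $\varepsilon$ is bounded, that $\sigma\le C\varepsilon$, and that a bounded shift of time changes $\varepsilon$ by a bounded factor. We use these three facts without further comment.

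## III. EVOLUTION OF THE FIRING SCHEDULE

We now prove (12)–(15). Label a neuron by the time $x=t+1-V$ at which it would fire if it received no more pulses. A pulse increases $x$ by $\Delta$, and a reset increases it by 1. The density $p(x,t)=P(t+1-x,t)$ vanishes for $x<t$ and satisfies $p(t,t)=\alpha\nu(t)$. Integrating (2) along its characteristics gives

$$p(x,t)=p(x,0)+\alpha\nu(x-1)\mathbf 1_{x-1<t}-\alpha\nu(x)\mathbf 1_{x<t}+\int_0^t\mathcal Lp(x,s)\,\nu(s)\,ds, \tag{17}$$

with $\nu=0$ at negative times. A solution is a nonnegative, locally bounded, measurable pair $(p,\nu)$ with these properties. Existence and uniqueness are shown in the Appendix. Time derivatives below hold at fixed $x$ for almost every $t$, and we write

$$u=u(t)=\int_0^t\nu(s)\,ds,\qquad y=x-t .$$

The key step is to count all the scheduled firings $x,x+1,x+2,\dots$ of each neuron. Their density and cumulative number are

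$$q(x,t)=\sum_{j\ge0}p(x-j,t),\qquad G(x,t)=\int_{-\infty}^xq(x',t)\,dx'.$$

When (17) is summed, the reset terms telescope and leave only $-\alpha\nu(x)\mathbf 1_{x<t}$. Therefore

$$\partial_tq=\nu\,\mathcal Lq\quad(t<x),\qquad\quad \partial_tG=\nu\,[\mathcal LG-\alpha\mathbf 1_{x>t}]. \tag{18}$$

The function $G$ is nondecreasing in $x$ and vanishes for $x\le t$. The reset has disappeared from the equations, and $g(x-u)$ is a traveling wave in the clock $u$.

We shall use the following comparison estimate, proved in the Appendix. Let $f(x,t)\ge0$ be locally bounded and vanish for $x\le-C$. Suppose that it is absolutely continuous in $t$, apart from at most one downward jump for each $x$, and that

$$f(x,0)\le Me^{-\theta x},\qquad \partial_tf\le\nu\left[\mathcal Lf+Me^{-\theta(x-u)}\beta_u(x)\right], \tag{19}$$

where $\beta_v(x)\ge0$ is bounded and continuous in $v$. Then

$$f(x,t)\le Me^{-\theta(x-u)}B_u(x),\qquad B_u=e^{-u/\tau}+\int_0^ue^{-(u-v)/\tau}\,\widetilde T_{u-v}\beta_v\,dv . \tag{20}$$

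Here $\widetilde T_s\beta(x)=\mathbb E[e^{\theta(J_s-s)+s/\tau}\beta(x-J_s)]$. By (3) the weight has mean one, so $\widetilde T_s$ is an average of translations.

We first compare $G$ with a traveling wave deformed by the phase density. Put

$$\phi_0(x)=\sum_{j\in\mathbb Z}p(x+j,0),\qquad\phi_v=T_v\phi_0 .$$

These functions are uniformly bounded, have period 1 and mean 1, and satisfy $\Phi(V,t)=\phi_t(t+1-V)$. Norms of periodic functions are taken over one period. Admissibility gives $0\le\phi_0(x)-q(x,0)\le Ce^{-\theta x}$ for all real $x$, so we may define

$$z_0(x)=m+G(x,0)-\int_x^\infty[\phi_0(x')-q(x',0)]\,dx',\qquad z_v=T_vz_0-\alpha v .$$

Then $\partial_xz_v=\phi_v$. By (1), $z_v(x)-(x-v)$ is periodic in $x$ and uniformly bounded. Our comparison function is

$$H(x,t)=g(z),\qquad z=z_{u(t)}(x).$$

By (5), $|G(x,0)-H(x,0)|\le Ce^{-\theta x}$.

To see how nearly $H$ solves (18), set $\eta=z_u(x-\Delta)-z_u(x)+\Delta$. This is a periodic function of $x$ with mean zero and derivative $\phi_u(x-\Delta)-\phi_u(x)$. Hence $|\eta|\le\|\phi_u(\cdot-\Delta)-\phi_u\|_1\le2$, and Parseval's identity gives

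$$\langle|\eta|\rangle\le\big\langle\|\phi_u(\cdot-\Delta)-\phi_u\|_2^2\big\rangle^{1/2}=(2/r)^{1/2}\sigma(u). \tag{21}$$

Since $z_u$ is nondecreasing, $\mathcal Lz_u\le0$. Thus

$$\partial_uz_u=\mathcal Lz_u-\alpha=r\langle\eta\rangle-1\in[-1-2r,\,-\alpha]. \tag{22}$$

By (5), $g(z-\Delta+\eta)-g(z-\Delta)=\eta+O(|\eta|e^{-\theta z})$, and so

$$\mathcal LH=(\mathcal Lg)(z)+r\langle\eta\rangle+O\big(\sigma(u)e^{-\theta z}\big). \tag{23}$$

On the other hand, $\partial_tH=\nu\,w(z)[r\langle\eta\rangle-1]$, and (4) gives $w(z)=\alpha\mathbf 1_{z>0}-(\mathcal Lg)(z)$ for $z\ne0$. The case $z=0$ occurs for at most one value of $u$, and $\nu=0$ almost everywhere while $u$ keeps that value. Using (5) once more, we obtain

$$\partial_tH=\nu\left[\mathcal LH-\alpha\mathbf 1_{H>0}+O\big(\sigma(u)e^{-\theta(x-u)}\big)\right]. \tag{24}$$

Now subtract (24) from the equation for $G$. Where $G>H$ we have $G>0$, and hence $x>t$. Where $G<H$ we have $H>0$. In both cases the indicator terms can only decrease $|G-H|$. Since $\operatorname{sgn}(f)\,\mathcal Lf\le\mathcal L|f|$, the function $|G-H|$ satisfies (19) with $\beta_v=\sigma(v)$. Therefore

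$$|G(x,t)-H(x,t)|\le Ce^{-\theta(x-u)}\varepsilon(u). \tag{25}$$

Next we relate the clock $u$ to real time. Let $\hat z=z_{u(t)}(t)$. If $\hat z\ge0$, then $t-u\ge-C$. Since $G(t,t)=0$, Eq. (25) gives $\alpha\hat z\le g(\hat z)\le C\varepsilon(u)$.

Suppose instead that $\hat z<0$, with $t$ large enough that $z_0(t)>0$. There is then a time $s<t$ with $z_{u(s)}(t)=0$, so that $H(t,s)=0$ and $u(s)=t+O(1)$. Integrate (18) from $s$ to $t$ at $x=t$, using $\mathcal LG\le0$. Together with (25), this yields

$$\alpha[u(t)-u(s)]\le G(t,s)\le C\varepsilon(u(s)).$$

By (22), $|\hat z|\le C\varepsilon(u(s))$.

In both cases $\hat z$ is bounded, and $\hat z=t-u+O(1)$. We conclude that

$$u(t)=t+O(1),\qquad z_{u(t)}(t)=O(\varepsilon(t)). \tag{26}$$

A bounded range of $t$ is covered by enlarging the constants.

It remains to pass from $G$ to its derivative $q$. From now on $B_v$ denotes the function (20) formed with

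$$\beta_v(x)=\sigma(v)+\langle|\phi_v(x-\Delta)-\phi_v(x)|\rangle .$$

It is periodic and uniformly bounded. Moreover $B_v\ge\varepsilon(v)$, and $\|B_v\|_2\le C\varepsilon(v)$ by (21). Retaining only the event $J_s=0$ shows that $\widetilde T_sf\ge e^{-Cs}f$ for $f\ge0$. Thus, for each fixed $b$, the function $B_{t+b}$ dominates a constant multiple of $B_v$ for $|v-t|\le b$, and also of the integral of $\beta_v$ over this range. As $|\partial_v\phi_v|\le r\beta_v$, we have the pointwise bound

$$B_v+|\phi_v-\phi_t|\le C_bB_{t+b}\qquad(v\ge0,\ |v-t|\le b). \tag{27}$$

We fix $b\ge1$ with $|u(t)-t|\le b$ for all $t$.

Consider the auxiliary function

$$h=\mathcal L(G-z_u)+\alpha\mathbf 1_{x<t}.$$

Equations (18) and (22) give $\partial_t(G-z_u)=\nu h$. Consequently $\partial_th=\nu\mathcal Lh$ for $t<x$. So $h$ solves the same equation as $q$, but it can be estimated without differentiating $G$.

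For $x<t$ we simply have $h=1-r\langle\eta\rangle$. For $x\ge t$, Eqs. (23) and (25) give

$$h=(\mathcal Lg)(z)+r\langle\Delta\rangle+O\big(\varepsilon(t)e^{-\theta y}\big).$$

Put $\zeta=\int_t^x\phi_t\ge0$. By (26) and (27), and because $\phi_u-\phi_t$ has mean zero, $z=\zeta+O(\varepsilon(t))$. The derivative of $\mathcal Lg$ at $z$ is $\mathcal Lw(z)=O(e^{-\theta z})$, so we may replace $z$ by $\zeta$. Equations (1) and (4) then yield

$$h=1-w(\zeta)+O\big(\varepsilon(t)e^{-\theta y}\big)\qquad(x\ge t). \tag{28}$$

In particular, $|h|\le Ce^{-\theta y}$ for all real $y$.

Now let $Z=q-\phi_u(1-h)$. For $x<t$ we have $Z=-r\phi_u\langle\eta\rangle=O(\sigma(u))$. For $t<x$ the product rule gives

$$\partial_tZ=\nu\,[\mathcal LZ-\Gamma],\qquad \Gamma=r\big\langle[\phi_u(x-\Delta)-\phi_u(x)]\,[h(x-\Delta,t)-h(x,t)]\big\rangle ,$$

and $|\Gamma|\le Ce^{-\theta y}\beta_u(x)$. The terms of $\mathcal LZ$ with $x-\Delta<t$ occur only for $y<\Delta_+$, so they obey the same bound. Also $|Z(x,0)|\le Ce^{-\theta x}$. Hence $f=|Z|\mathbf 1_{x\ge t}$ satisfies (19). Combining (20), (27) and (28), we arrive at

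$$q(x,t)=\phi_u(x)-\phi_t(x)\,[1-w(\zeta)]+O\big(e^{-\theta y}B_{t+b}(x)\big)\qquad(x\ge t). \tag{29}$$

The four estimates (12)–(15) all follow from this formula. At $x=t$ we have $q=\alpha\nu$ and $w(\zeta)=\alpha$. Applying (29) at time $s$ and using (27), we find

$$|\nu(s)-\phi_s(s)|+|\nu(s)-\phi_t(s)|\le CB_{t+b+1}(s)\qquad(t\le s\le t+1). \tag{30}$$

Taking the $L^2$ norm in $s$ proves (12) and (14).

Next we use $p(x,t)=q(x,t)-q(x-1,t)$. For $y\ge1$, Eq. (29) gives

$$p(x,t)=\phi_t(x)\,[w(\zeta)-w(\zeta-1)]+O\big(e^{-\theta y}B_{t+b}(x)\big).$$

The same holds almost everywhere for $0\le y<1$. There $p=q$, the difference $\phi_u-\phi_t$ is covered by (27), and $w(\zeta-1)$ vanishes except on the set $\zeta=1$, where $\phi_t=0$ almost everywhere. Integration over $x$ proves (13).

In the leading term of this formula, replacing the factor $\phi_t$ by 1 costs $O(A)$ in $L^1$, by (5). Since $|\zeta-y|\le A$, replacing $\zeta$ by $y$ costs at most $2\int[w(y+A)-w(y-A)]\,dy=4A$. This gives the upper bound in (15).

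Finally, let $x\to\infty$ through integer steps in (29). We obtain the exact identity $\sum_{j\in\mathbb Z}p(x+j,t)=\phi_{u}(x)$. The corresponding sum for the steady state equals 1, so

$$D(t)\ge\|\phi_{u(t)}-1\|_1\ge|a_k|e^{-\gamma_ku(t)}\qquad(k\ne0). \tag{31}$$

As $\gamma_k\le2r$ and $u=t+O(1)$, this is the lower bound in (15).

## IV. LIMITS ON THE RELAXATION RATE

Let us first decide when the steady state is reached at all. *Every admissible density relaxes to $P_*$ if and only if there is no positive integer $N$ such that the pulse size is almost surely a multiple of $1/N$.*

If no such $N$ exists, then $\gamma_k>0$ for all $k\neq0$. Dominated convergence gives $A\to0$, and so $R,D\to0$.

Otherwise take the smallest such $N$. Then $\gamma_k$ has period $N$ in $k$ and vanishes exactly on the multiples of $N$. Thus $\sigma$ and $\varepsilon$ decay exponentially, and only these Fourier modes survive in $\phi_t$. Equation (30) gives

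$$\int_t^{t+1}[\nu(s)-\Psi(-s)]^2ds\to0\ \text{ exponentially},\qquad \Psi(V)=\frac1N\sum_{j\in\mathbb Z}P_0\!\left(V+\frac jN\right). \tag{32}$$

Every bounded nonnegative function with period $1/N$ and mean 1 occurs as $\Psi$, since we can take $P_0=\Psi$ on $(0,1]$. If $\Psi$ is not constant, (15) keeps $D$ away from zero. For example, take $\Delta=1/50$ and voltages initially uniform on $[0,1/100]$. The firing rate then tends to a square wave which vanishes half of the time.

We now turn to the main lower bound. *Suppose that there are $n$ pulse sizes $\Delta_1,\dots,\Delta_n$, each with positive probability, and let $P_0(V)=2V$ on $[0,1]$. For every $K$ and every choice of the sizes,*

$$\liminf_{t\to\infty}t^{n/2}R(t)>0,\qquad\liminf_{t\to\infty}t^{n/2}D(t)>0 . \tag{33}$$

*For a single pulse size, the constants can be taken independent of $K$ and $\Delta$ in the following form:*

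$$\liminf_{t\to\infty}\sqrt{rt}\,R(t)\ge\frac1{\sqrt{6\sqrt3\,\pi}},\qquad \liminf_{t\to\infty}\sqrt{rt}\,D(t)\ge\frac1{4\sqrt\pi}. \tag{34}$$

For this initial density, $|a_k|=1/(\pi|k|)$ for all $k\ne0$. Dirichlet's approximation theorem gives $\inf_{k\ge1}\gamma_k=0$, so $R\sim A$ by (14) and (16).

Let $J_t\bmod1$ have atoms of mass $\mu_i$ at the points $x_i$. Then $\phi_t(x)-1=\sum_i\mu_i(1-2\{x-x_i\})$, where braces denote the fractional part. This sawtooth satisfies (see Appendix)

$$\int_0^1|\phi_t-1|^j\,dx\ge\frac1{j+1}\sum_i\mu_i^{\,j+1}\qquad(j=1,2). \tag{35}$$

The numbers of pulses of the different sizes are independent Poisson variables with means proportional to $t$. Coincidences modulo 1 merge atoms and can only increase the sum in (35). By the local limit theorem, the $(j+1)$th powers of the Poisson probabilities with mean $\Lambda$ have a sum asymptotic to $(j+1)^{-1/2}(2\pi\Lambda)^{-j/2}$. Taking $j=2$ proves the bounds on $R$. Taking $j=1$ at time $u(t)$ and using (31) proves those on $D$.

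The exponent in (33) is optimal. Let $\omega_k=\max_i\operatorname{dist}(k\Delta_i,\mathbb Z)$, so that $\gamma_k$ lies between two positive multiples of $\omega_k^2$. The sizes are called *badly approximable* if $\inf_{k\ge1}k\omega_k^n>0$. Such sizes exist for every $n$ [14], and for $n=1$ they include all positive quadratic irrationals.

*For badly approximable sizes, $R$ and $D$ are $O(t^{-n/2})$ for every admissible density of bounded variation. For all other sizes, both bounds fail for the density $2V$.*

For the first assertion, bounded variation gives $|a_k|\le C/|k|$. The counting argument in the Appendix then yields $A=O(t^{-n/2})$. Since $\sigma\le\sqrt{2r}\,A$, also $\varepsilon=O(t^{-n/2})$, and (14) and (15) apply.

For the second assertion, $R$ and $D$ are both at least $C^{-1}\sup_{k\ge1}k^{-1}e^{-\gamma_kt}$ at large times. If some $\omega_k$ vanishes, they do not decay. Otherwise choose a sequence with $k\omega_k^n\to0$ and set $t=\omega_k^{-2}$. Along this sequence, $t^{n/2}R$ and $t^{n/2}D$ exceed $C^{-1}/(k\omega_k^n)$, which diverges.

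Smoothness of the initial density does not restore exponential decay when there are finitely many pulse sizes. By (15), any admissible density with all $a_k\ne0$ relaxes more slowly than every exponential. One may take $P_*$ times an analytic periodic function of mean 1 that is arbitrarily close to 1.

A continuous spread of pulse sizes does restore exponential decay, but only up to a limit set by $\tau$. *For any pulse distribution, the supremum of the rates $\kappa$ for which $D=O(e^{-\kappa t})$ holds for every admissible density is*

$$\kappa_*=\min\left(\inf_{k\ge1}\gamma_k,\ \frac1\tau\right). \tag{36}$$

By the Riemann–Lebesgue lemma, $\kappa_*>0$ whenever the pulse distribution has an absolutely continuous part.

Every $\kappa<\kappa_*$ is valid by (10), (11) and (15). The density $2V$ rules out $\kappa>\inf_{k\ge1}\gamma_k$. To complete the proof of (36), we show that *the uniform density on $(0,1]$ satisfies*

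$$D(t)=\exp\left[-t/\tau+O(t^{2/3})\right]. \tag{37}$$

Here $\phi_v\equiv1$, so $A=\sigma=0$ and $D\le Ce^{-t/\tau}$. For the lower bound, note that $G(x,0)=\max(x,0)$ and $H=g(x+m-u)$, and that (24) holds without an error term. By (4) and (5), the difference $F=H-G$ is initially nonnegative, and $F(x,0)\ge C^{-1}e^{-\lambda x}$ for $x\ge0$. The argument leading to (25), applied to the positive part of $G-H$ with $M=0$, gives $F\ge0$ at all times. Furthermore, $\partial_tF\ge\nu\mathcal LF$ for $x>t$.

Fix a large $t$, put $\ell=t^{2/3}$ and $x=u(t)+2\ell$, and follow the path $X_s=x-J_{u(t)-u(s)}$ as $s$ decreases from $t$ to 0. By Dynkin's formula, $F(X_s,s)$ is a bounded supermartingale until $X_s\le s$ first occurs.

Let $\Omega$ be the event that $|J_v-v|\le\ell$ for all $v\le u$. On $\Omega$ we have $X_s\ge u(s)+\ell>s$ throughout, and $X_0\le3\ell$. Therefore

$$F(x,t)\ge C^{-1}e^{-3\lambda\ell}\,\Pr(\Omega).$$

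Reweight the probability by $e^{\theta(J_u-u)+u/\tau}$. Because $r\langle\Delta e^{\theta\Delta}\rangle=1$, the process $J_v-v$ becomes a martingale with variance $O(v)$. By Kolmogorov's inequality, the reweighted probability of $\Omega$ tends to 1. Hence $\Pr(\Omega)\ge\frac12e^{-u/\tau-\theta\ell}$, and

$$F(x,t)\ge\exp\left[-t/\tau-Ct^{2/3}\right]. \tag{38}$$

We must still bound $F$ in terms of $D$. The definition of $G$ gives $|G(t+y,t)-g(y)|\le(1+y)D(t)$ for $y\ge0$, while $H(t+y,t)=g(y+\hat z)$. Using (25) at $y=2t/(\theta\tau)$, where $g'\ge\alpha$, we obtain $|\hat z|\le C(tD+e^{-2t/\tau})$. Since $g'\le1$,

$$F(x,t)\le|\hat z|+(1+x-t)D\le C\left(tD+e^{-2t/\tau}\right).$$

Together with (38), this proves (37) and hence (36).

These results account for the quick settling seen in [7]. For $K=50$ and $\Delta=1/50$ we have $\tau\approx0.10$, and the uniform density relaxes on this scale because it contains no phase modes. The first phase mode, if present, has the much longer lifetime $1/\gamma_1\approx5.1$, and the fiftieth never decays. In the regime of many weak pulses, $K\to\infty$ with $K\Delta$ fixed, $\tau$ is of order $1/K$ while $1/\gamma_1$ is of order $K$.

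## V. SUMMARY

We have obtained the long-time solution of the Krapivsky–Redner rate equation for arbitrary coupling and all admissible initial densities. The voltage distribution approaches a deformed copy of the steady state, and the deformation evolves as a random walk on a circle. With one pulse size, the best power law valid for all admissible densities of bounded variation is $t^{-1/2}$, and it holds exactly when that size is badly approximable. With $n$ sizes the corresponding limit is $t^{-n/2}$. For a general pulse distribution, the optimal exponential rate is given by (36).

Our results concern the rate equation without leak or delay, and we have made no claim about finite or quenched networks. The proof relies on the fact that a pulse postpones every scheduled firing of a neuron by the same amount. A leak destroys this property. It would be interesting to know how long the slow relaxation survives when the leak is weak.

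## APPENDIX: BASIC ESTIMATES

We first construct the solution of (17). For $t>x\ge0$, the equation reduces to its value at $t=x$ together with $p(x,x)=\alpha\nu(x)$. For $0\le t\le x$, it is equivalent to

$$e^{ru(t)}p(x,t)=p(x,0)+\alpha e^{ru(x-1)}\nu(x-1)\mathbf 1_{x-1<t}+r\int_0^te^{ru(s)}\langle p(x-\Delta,s)\rangle\,\nu(s)\,ds .$$

The right-hand side involves $p(x',\cdot)$, $\nu(x')$ and $u(x')$ only for $x'\le x-\min(1,\Delta_-)$. At $t=x$, the left-hand side equals $K^{-1}\frac{d}{dx}e^{ru(x)}$ almost everywhere. We can therefore determine $u$, then $\nu$, and then $p$ on successive strips of width $\min(1,\Delta_-)$. The result is unique, nonnegative and locally bounded.

Next we prove (20). The function $\bar f=Me^{-\theta(x-u)}B_u$ can be written as

$$\bar f=M\,T_u\big(e^{-\theta x}\big)+M\int_0^uT_{u-v}\big(e^{-\theta(x-v)}\beta_v\big)\,dv .$$

It is nonnegative and satisfies (19) with equalities. Clearly $f\le\bar f$ for $x\le-C$. If this holds at all times for $x\le x_0$, then $\partial_t(f-\bar f)\le-r\nu(f-\bar f)$ for $x\le x_0+\Delta_-$. Hence it holds there too, and induction completes the proof.

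The properties of $\varepsilon$ follow from $\varepsilon'=\sigma-\varepsilon/\tau$. Since $\sigma$ is nonincreasing,

$$e^{-t/\tau}+\tau\sigma(t)\,(1-e^{-t/\tau})\le\varepsilon(t)\le1+\tau\sigma(0).$$

Thus $\varepsilon$ is bounded, $\sigma\le C\varepsilon$, and $|\varepsilon'|\le C\varepsilon$. Dominated convergence in (10) gives $t\sigma^2\to0$, and so $\varepsilon=o(t^{-1/2})$.

Under the second hypothesis in (16), $t^{-1}\ln A\to0$. The function $\ln A$ is convex, so its derivative $A'/A=-\sigma^2/A^2$ tends to zero. The identity

$$\left(\frac\varepsilon A\right)'=-\left(\frac1\tau+\frac{A'}A\right)\frac\varepsilon A+\frac\sigma A$$

then shows that $\varepsilon/A\to0$.

Inequality (35) is a form of the standard bound on approximating a uniform distribution by point masses. Let $f$ be a finite partial sum of the sawtooth. It has upward jumps $2\mu_i$, and between them its slope lies in $[-2,0]$. At the $i$th jump, $f|f|^j$ increases by at least $2\mu_i^{j+1}$, the minimum occurring when the jump is symmetric about zero. Between the jumps it decreases by a total of at most $2(j+1)\int_0^1|f|^j$. These changes must cancel around the circle. The partial sums converge uniformly, which gives (35).

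Finally, we bound $A$ for badly approximable sizes by the usual counting argument (cf. [14,15]). The points $(k\Delta_1,\dots,k\Delta_n)\bmod1$ with $2^i\le k<2^{i+1}$ are separated from each other and from the origin by at least $C^{-1}2^{-i/n}$. Hence at most $C2^is^n$ of them have $\omega_k\le s$, and there are none unless $2^is^n\ge C^{-1}$. Summing over $i$ gives $\sum_{k\ge1:\,\omega_k\le s}k^{-2}\le Cs^{2n}$. Choose $c>0$ with $2\gamma_k\ge c\omega_k^2$. If $|a_k|\le C/|k|$, then

$$A(t)^2\le C\sum_{k\ge1}\frac1{k^2}\int_{\omega_k}^\infty2cts\,e^{-cts^2}ds\le C\int_0^\infty t\,s^{2n+1}e^{-cts^2}ds\le Ct^{-n}.$$

## REFERENCES

[1] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[2] J. A. Carrillo and P. Roux, Math. Models Methods Appl. Sci. **35**, 403 (2025).

[3] G. Dumont and P. Gabriel, *The mean-field equation of a leaky integrate-and-fire neural network: measure solutions and steady states*, arXiv:1710.05596.

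[4] M. J. Cáceres, J. A. Cañizo, and A. Ramos-Lora, Commun. Math. Phys. **406**, 115 (2025).

[5] D. Bhattacharya, *Global contraction and relaxation in inhibitory noisy integrate-and-fire networks*, arXiv:2612.15302.

[6] *Convergence to equilibrium in the nonlinear noisy leaky integrate-and-fire model: relaxed flux integrals*, arXiv:2612.25111.

[7] P. L. Krapivsky and S. Redner, *Steady state of an inhibitory neural network*, arXiv:nlin/0105058.

[8] B. W. Knight, J. Gen. Physiol. **59**, 734 (1972).

[9] L. Sirovich, Network: Comput. Neural Syst. **14**, 249 (2003).

[10] T. Taillefumier and P. Whitman, *Characterization of blowups via time change in a mean-field neural network*, arXiv:2205.07155.

[11] X. Dou and Z. Zhou, *Dilating blow-up time: A generalized solution of the NNLIF neuron model and its global well-posedness*, arXiv:2206.06972.

[12] J. Crank and R. S. Gupta, J. Inst. Math. Appl. **10**, 19 (1972).

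[13] F. E. Su, Trans. Amer. Math. Soc. **350**, 3717 (1998).

[14] D. Hensley and F. E. Su, *Random walks with badly approximable numbers*, arXiv:math/0102206.

[15] B. Borda, *Random walks and quadratic number fields*, arXiv:2512.03884, Secs. 2 and 3.1.

[16] S. Asmussen and H. Albrecher, *Ruin Probabilities*, 2nd ed. (World Scientific, Singapore, 2010), Chap. IV.
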